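# A Proof of Linear Convergence for SVRG without a Variance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear convergence of stochastic variance reduced gradient (SVRG) is usually proved by first bounding the second moment of the update direction. We show that this step can be removed. When distances are measured from a suitably shifted point instead of the minimizer, the definitions of smoothness and convexity give a telescoping inequality that holds for every sampled index. This yields a short, self-contained proof of the theorem of Johnson and Zhang, for the same algorithm and under the same assumptions. The proof also gives a smaller contraction factor and covers every learning rate below $1/L$, a threshold that cannot be raised.

## 1 Introduction

Consider the finite sum problem

$$\min_{w\in\mathbb R^d} P(w),\qquad P(w)=\frac1n\sum_{i=1}^n\psi_i(w). \tag{1}$$

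We assume that every $\psi_i$ is convex and differentiable, and that for all $w,w'$,

$$\psi_i(w)\le\psi_i(w')+\nabla\psi_i(w')^\top(w-w')+\frac L2\|w-w'\|^2, \tag{2}$$

$$P(w)\ge P(w')+\nabla P(w')^\top(w-w')+\frac\gamma2\|w-w'\|^2. \tag{3}$$

Here $L\ge\gamma>0$ and the norm is Euclidean. The minimizer of $P$ is denoted by $w_*$.

Johnson and Zhang [2013] introduced SVRG for this problem. Their Theorem 1 says that a stage of $m$ steps with learning rate $\eta$ contracts the expected value of $P-P(w_*)$ by the factor

$$\alpha=\frac1{\gamma\eta(1-2L\eta)m}+\frac{2L\eta}{1-2L\eta}, \tag{4}$$

provided that $\alpha<1$. The condition $0<\eta<1/(2L)$, which makes $\alpha$ positive, is implicit in their statement.

Most of their proof is spent on the estimate

$$\mathbb E\|v_t\|^2\le4L\,[P(w_{t-1})-P(w_*)+P(\tilde w)-P(w_*)], \tag{5}$$

where $v_t$ is the update direction and $\tilde w$ is the snapshot. It requires a lemma that bounds $\nabla\psi_i(w)-\nabla\psi_i(w_*)$ by function values, a splitting of $v_t$ into two parts, an inequality to separate the parts, and a comparison of a variance with a second moment. Only then does a telescoping argument begin.

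The shortest proofs that we know of keep this plan, from the monograph of Bubeck [2015] to the recent expositions of Weissmann [2026] and Lodhi [2026]. Hu et al. [2018] recover (4) from a semidefinite program whose inputs are second moment bounds for the same two parts. Kovalev et al. [2019] simplify the analysis by changing the algorithm, and also rely on a second moment bound.

Our argument is closer to work on accelerated variants of SVRG, especially Zhou et al. [2021]. Section 4 explains what we owe to that work. This note makes three contributions:

- We prove the theorem without (5) or any substitute for it. The proof has no lemmas, and the only fact it uses about the sampled function is that its mean is $P$.
- The same proof replaces $\alpha$ by the smaller factor $L\eta+(1-L\eta)/(\gamma\eta m)$.
- We obtain linear convergence for every $\eta<1/L$ once $m>1/(\gamma\eta)$, whereas $\alpha<1$ forces $\eta<1/(4L)$. An example shows that $1/L$ is the correct threshold.

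## 2 The SVRG Procedure

A stage of SVRG fixes a snapshot $\tilde w$ and computes $\tilde\mu=\nabla P(\tilde w)$. Figure 1 gives the method with the snapshot rule to which the theorem applies, called option II by Johnson and Zhang [2013]. All random draws are independent.

> **Input:** a point $\tilde w_0$, a learning rate $\eta$, and a stage length $m\ge1$.
>
> For $s=1,2,\dots$:
>
> 1. Put $w_0=\tilde w=\tilde w_{s-1}$ and $\tilde\mu=\nabla P(\tilde w)$.
> 2. For $t=1,\dots,m$, draw $i_t$ uniformly from $\{1,\dots,n\}$ and put
> $$v_t=\nabla\psi_{i_t}(w_{t-1})-\nabla\psi_{i_t}(\tilde w)+\tilde\mu,\qquad w_t=w_{t-1}-\eta v_t.$$
> 3. Put $\tilde w_s=w_t$, with $t$ drawn uniformly from $\{0,\dots,m-1\}$.

Figure 1: SVRG with option II.

In motivating the method, Johnson and Zhang observed that a stage is ordinary stochastic gradient descent on the functions

$$\tilde\psi_i(w)=\psi_i(w)-(\nabla\psi_i(\tilde w)-\tilde\mu)^\top w.$$

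We base the whole analysis on these functions. Each differs from $\psi_i$ by a linear term, so it is convex and satisfies (2). By construction,

$$\frac1n\sum_{i=1}^n\tilde\psi_i=P,\qquad\nabla\tilde\psi_i(\tilde w)=\tilde\mu,\qquad\nabla\tilde\psi_{i_t}(w_{t-1})=v_t. \tag{6}$$

The idea is as follows. Expanding a squared distance along a gradient step produces a term in $\|v_t\|^2$, which (5) is designed to bound. We cancel this term instead, by evaluating the tangent plane of $\tilde\psi_{i_t}$ at a point $z+\eta v_t$ that moves with $v_t$. Since all the $\tilde\psi_i$ have the same gradient at $\tilde w$, one center $z$ serves for the entire stage.

## 3 Analysis

**Theorem 1.** *Let all $\psi_i$ be convex, let (2) and (3) hold, and let $0<\eta\le1/L$. Then the procedure in Figure 1 satisfies*

$$\mathbb E\,P(\tilde w_s)-P(w_*)\le\rho^s\,[P(\tilde w_0)-P(w_*)],\qquad\rho=\frac{1-L\eta}{\gamma\eta m}+L\eta.$$

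For $\eta<1/(2L)$, each term of $\rho$ is smaller than the corresponding term of (4). The theorem of Johnson and Zhang therefore follows in full.

*Proof.* Subtracting a constant from every $\psi_i$, we may assume $P(w_*)=0$. Fix a stage $s$, condition on the earlier stages, and put

$$\theta=L\eta\in(0,1],\qquad z=(1-\theta)w_*+\theta\tilde w-\eta\tilde\mu.$$

At step $t$, write $f=\tilde\psi_{i_t}$ and $u=\tilde w+(v_t-\tilde\mu)/L$, so that $z+\eta v_t=(1-\theta)w_*+\theta u$. Then

$$\begin{aligned}
f(w_{t-1})+v_t^\top(z+\eta v_t-w_{t-1})&\le(1-\theta)f(w_*)+\theta f(u)\\
&\le(1-\theta)f(w_*)+\theta f(\tilde w)+\eta\tilde\mu^\top(v_t-\tilde\mu)+\tfrac\eta2\|v_t-\tilde\mu\|^2\\
&=(1-\theta)f(w_*)+\theta f(\tilde w)+\tfrac\eta2\|v_t\|^2-\tfrac\eta2\|\tilde\mu\|^2.
\end{aligned}$$

The first inequality holds because the tangent plane of $f$ at $w_{t-1}$ lies below $f$ at $w_*$ and at $u$. The second is (2) for $f$, expanded at $\tilde w$. Dropping the last term and using $w_t=w_{t-1}-\eta v_t$, we get

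$$f(w_{t-1})-(1-\theta)f(w_*)-\theta f(\tilde w)\le v_t^\top(w_{t-1}-z)-\tfrac\eta2\|v_t\|^2=\frac{\|w_{t-1}-z\|^2-\|w_t-z\|^2}{2\eta}. \tag{7}$$

Since $i_t$ is independent of $w_{t-1}$, the left side has expectation $\mathbb E\,P(w_{t-1})-\theta P(\tilde w)$ by (6). The first step of the stage is always $w_1=\tilde w-\eta\tilde\mu$, so $w_1-z=(1-\theta)(\tilde w-w_*)$. Summing (7) over $t=2,\dots,m$ thus gives

$$\sum_{t=1}^{m-1}\mathbb E\,P(w_t)-(m-1)\theta P(\tilde w)\le\frac{(1-\theta)^2}{2\eta}\|\tilde w-w_*\|^2\le\frac{(1-\theta)^2}{\gamma\eta}P(\tilde w),$$

where the last inequality is (3), expanded at $w_*$. Add $P(w_0)=P(\tilde w)$, divide by $m$, and use $\gamma\eta\le\theta$:

$$\mathbb E\,P(\tilde w_s)\le\Big[\theta+\frac{(1-\theta)(\gamma\eta+1-\theta)}{\gamma\eta m}\Big]P(\tilde w)\le\rho\,P(\tilde w_{s-1}).$$

Taking full expectations and iterating over $s$ completes the proof. □

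The factor $\rho$ is easy to interpret, because

$$1-\rho=(1-L\eta)\Big(1-\frac1{\gamma\eta m}\Big).$$

Convergence is therefore linear as soon as $\eta<1/L$ and $m>1/(\gamma\eta)$. For instance, $\eta=1/(4L)$ and $m\ge12L/\gamma$ give $\rho\le1/2$. By comparison, $\alpha\le1/2$ requires $m\ge48L/\gamma$ even with the best learning rate, $\eta=1/(12L)$. The gain is a constant factor: both bounds give $O((n+L/\gamma)\ln(1/\epsilon))$ gradient evaluations for relative accuracy $\epsilon$.

The telescoping sum and the final use of (3) are as in the original proof. The entire derivation of (5), together with the step that inserts it into the distance recursion, is replaced by the three-line display preceding (7). The price is the definition of $z$ and the separate treatment of $w_0$.

## 4 SVRG as Negative Momentum

The center $z$ has a counterpart in accelerated methods. Katyusha [Allen-Zhu, 2016] evaluates gradients at a point pulled toward the snapshot, a device known as negative momentum. MiG [Zhou et al., 2018] and ASVRG [Shang et al., 2018] are simpler methods of this kind, and the latter has a contraction factor similar in form to $\rho$.

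The closest method is Acc-SVRG-G of Zhou et al. [2021], which pulls toward $\tilde w-\tilde\mu/L$. To see the connection, take $\theta<1$ and define $x_t$ by

$$w_t=(1-\theta)x_t+\theta(\tilde w-\tilde\mu/L).$$

In these variables a stage of SVRG satisfies

$$x_1=\tilde w,\qquad x_t=x_{t-1}-\frac\eta{1-\theta}v_t,\qquad w_t-z=(1-\theta)(x_t-w_*).$$

This is the recursion of Acc-SVRG-G between changes of the snapshot, with its parameter $\tau$ equal to $1-\theta$. If the term $-\frac\eta2\|\tilde\mu\|^2$ is retained, the expectation of (7) becomes Proposition 4.1 of Zhou et al. [2021] after rescaling. The averaged inequality should therefore be credited to them.

The point $u$ also has a precedent. It is the test point behind the textbook bound on gradient differences of a smooth convex function [Nesterov, 2004, Theorem 2.1.5], taken here for the pair $(w_{t-1},\tilde w)$. Comparing this pair directly, without passing through $w_*$, is the idea of the variance bound of Allen-Zhu [2016].

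We add two things, which we have not seen elsewhere. One is the direct derivation of (7) for each sample, with no variance computation. The other is the observation that unmodified SVRG reaches $x_1=\tilde w$ by its own first step, so that (7) proves the original theorem. None of the results cited in this section is assumed in Section 3.

## 5 An Example

The following calculation, which is not needed for Theorem 1, shows that the threshold $1/L$ cannot be raised. Take $d=1$ and $n\ge2$, with $\psi_1(w)=Lw^2/2$ and $\psi_i=0$ for $i>1$. Then $P(w)=\gamma w^2/2$ with $\gamma=L/n$. Let $\theta=L\eta\in(0,2)$.

The iterates of a stage are proportional to the snapshot, so it suffices to consider $\tilde w=1$. Let $a_t=L$ if $i_t=1$, and $a_t=0$ otherwise. This variable has mean $\gamma$ and variance $\gamma(L-\gamma)$, and

$$w_t=(1-\gamma\eta)w_{t-1}-\eta(a_t-\gamma)(w_{t-1}-1).$$

Hence $\mathbb E\,w_t=(1-\gamma\eta)^t$, and $q_t=\mathbb E\,w_t^2$ satisfies

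$$q_t=[1-\gamma\eta(2-\theta)]\,q_{t-1}+\eta^2\gamma(L-\gamma)\,[1-2(1-\gamma\eta)^{t-1}].$$

Both $\gamma\eta$ and $\gamma\eta(2-\theta)$ lie in $(0,1)$, so $q_t\to\eta(L-\gamma)/(2-\theta)$. Each stage multiplies the expected objective by exactly $r_m=m^{-1}\sum_{t=0}^{m-1}q_t$, and

$$\lim_{m\to\infty}r_m=\Big(1-\frac1n\Big)\frac\theta{2-\theta}.$$

For any $\theta\in(1,2)$, this limit exceeds $1$ when $n$ is large. In that case $\mathbb E\,P(\tilde w_s)$ grows geometrically from any $\tilde w_0\neq0$, for all sufficiently large $m$.

## 6 Conclusion

The convergence theorem for SVRG follows from one inequality that holds along every sample path and comes directly from the definitions of convexity and smoothness. Shifting the center of the squared distance removes the need for a variance bound. It also improves the contraction factor and extends the guarantee to all learning rates below the sharp threshold $1/L$.
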